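\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{prop}{Proposition}

\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[Comparison of moments after removing few summands]{Comparison of moments of sums in Hilbert space after removing few summands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lata\l a and Lis proved that a Rademacher sum dominates various other weighted sums in $L_p$, with constant one, once a few of their largest summands are removed. We ask how many summands must be removed when the coefficients are vectors in a Hilbert space. For Gaussian sums and every real $p\ge2$ we show that at most $8p$ suitably chosen summands suffice in every dimension, while at least $p/2-1$ may be needed. For a symmetric law of variance one with an exponential moment, and $p\ge4$, the number is $O(p)$ if the law is strictly subgaussian, and otherwise it is of order $p\min\{p,d\}$ in dimension $d$.
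\end{abstract}

\maketitle

\section{Introduction}

Let $(\varepsilon_k)$ be independent random signs. Lata\l a \cite[Theorem 1]{latala} proved that for $p\ge2$ and real numbers $|x_1|\ge\ldots\ge|x_n|$,
\begin{equation}\label{eq:main}
\Big\|\sum_{k\notin I}\xi_kx_k\Big\|_p\le\Big\|\sum_{k=1}^n\varepsilon_kx_k\Big\|_p,
\end{equation}
where the $\xi_k$ are independent Gaussian or symmetric exponential variables of variance one, and $I$ consists of the first $\lceil p/2\rceil-1$ indices. Lis \cite{lis} obtained such inequalities under moment assumptions alone, for $2\le p\le4$ and for even $p$. The number of summands he removes is linear in $p$ for symmetric variables and quadratic in $p$ for centered ones.

We ask how many summands have to be removed when the $x_k$ are vectors in a Hilbert space. Let $\xi_k$ be independent copies of a symmetric variable $\xi$ of variance one. Denote by $m_\xi(p,d)$ the least $m$ such that for all $n$ and all $x_1,\ldots,x_n$ in the Euclidean space $\R^d$, inequality \eqref{eq:main} holds for some set $I$ with $|I|\le m$. Put $m_\xi(p)=\sup_dm_\xi(p,d)$.

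Inequalities between $p$-th moments usually pass to Hilbert spaces by averaging over directions (see e.g.\ \cite{HNT}). That argument does not apply here, because the set of largest coefficients changes with the direction. Our main result is that for a standard Gaussian variable $g$ and every $p\ge2$,
\begin{equation}\label{eq:answer}
\lceil p/2\rceil-1\le m_g(p)\le 8p
\end{equation}
(Propositions \ref{prop:main} and \ref{prop:lower}). The lower bound is the exact value for $2\le p\le4$ (Proposition \ref{prop:small}). The choice of $I$ matters: if one removes the longest vectors, then order $p^2$ of them may be needed.

On the real line Gaussian and exponential variables obey the same bound, but in Hilbert space they behave differently. Call $\xi$ \emph{strictly subgaussian} if $\E e^{h\xi}\le e^{h^2/2}$ for all real $h$. For $p\ge4$ we show that $m_\xi(p)\le Cp$ for such $\xi$, and that $m_\xi(p,d)$ is of order $p\min\{p,d\}$ for every other $\xi$ with an exponential moment (Corollary \ref{cor:dichotomy}).

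We know of no earlier vector-valued form of \eqref{eq:main}. The estimates of Dilworth and Montgomery-Smith \cite{DMS} determine moments of vector-valued Rademacher sums only up to constant factors. The recent stability results \cite{jakimiuk,GQ} improve the Gaussian upper bound for scalar Rademacher sums, whereas we need lower bounds. The link with column subset selection is explained in Remark~\ref{rem:column}.

We write $|\cdot|$ for the Euclidean norm, $\|X\|_p=(\E|X|^p)^{1/p}$, $r=p/2$ and $\gamma_p=\|g\|_p$. Recall that $p/e\le\gamma_p^2\le p$ for $p\ge2$. The variables $g_k$ are standard Gaussian, $\eta,\eta',\eta_i$ are exponential with mean one, and $u$ is a standard Gaussian vector in $\R^d$. All of them are independent of each other and of the remaining variables. Zero vectors play no role, so we assume $x_k\ne0$. With $a_k=\langle x_k,u\rangle$ we have
\begin{equation}\label{eq:embed}
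\gamma_p^p\,\E\Big|\sum_k\xi_kx_k\Big|^p=\E\Big|\sum_k\xi_ka_k\Big|^p.
\end{equation}
In particular, the sharp Khintchine inequality \cite{haagerup} gives
\begin{equation}\label{eq:khintchine}
\Big\|\sum_k\varepsilon_kx_k\Big\|_p\le\Big\|\sum_kg_kx_k\Big\|_p\quad\text{for }p\ge2.
\end{equation}

\section{Gaussian sums and moments of order $2\le p\le4$}

As in \cite{latala,lis}, this range is governed by an inequality between characteristic functions. We need one whose error term can be averaged over $u$. Let
\[
w(B)=\int_0^1e^{-sB}ds=\frac{1-e^{-B}}B,\qquad
\rho(b)=\min\Big\{\frac b3+\frac{b^2}{90},\frac{3b}8\Big\}.
\]

\begin{lem}\label{lem:cos}
Let $a_1,\ldots,a_n\in\R$, $b_k=a_k^2/2$ and $B=\sum_kb_k$. Then
\[
\Big|e^{-B}-\prod_k\cos a_k\Big|\le w(B)\sum_kb_k\rho(b_k).
\]
\end{lem}

\begin{proof}
Let $b=a^2/2$. We have $1-\cos a\le b-b^2/6+b^3/90$ and $b/(1-e^{-b})\le1+b/2+b^2/12$. Hence, for $0<b\le6$,
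\[
\frac{1-\cos a}{1-e^{-b}}-1\le\frac b3+\frac{b^2}{90}-\frac{b^3}{120}+\frac{b^4}{1080}
\le\frac b3+\frac{b^2}{90}\Big(1-\frac b4\Big)\le\rho(b),
\]
where we used $b(1-b/4)\le1$. It follows that
\begin{align}
0\le e^{-b}-\cos a&\le(1-e^{-b})\rho(b)&&\text{if }|a|\le\pi/2,\label{eq:smalla}\\
e^{-b}+|\cos a|&\le(1-e^{-b})\rho(b)&&\text{if }|a|>\pi/2.\label{eq:largea}
\end{align}
In \eqref{eq:largea} the cosine is negative when $b\le6$, and for $b>6$ it is enough to note that $\rho(b)\ge2$.

Suppose first that all $|a_k|>\pi/2$, and let $b=\min_kb_k$. By \eqref{eq:largea}, the left-hand side in the lemma is at most $(1-e^{-B})\rho(b)=w(B)\sum_kb_k\rho(b)$. This suffices since $\rho$ is increasing. The lemma also holds for the empty sequence.

Now append the remaining terms one at a time. If $|a|\le\pi/2$ is appended to a sequence with $P=\prod_k\cos a_k$, then \eqref{eq:smalla} gives
\[
|e^{-B-b}-P\cos a|\le e^{-B}w(b)\,b\rho(b)+e^{-b}|e^{-B}-P|.
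\]
Both $e^{-B}w(b)$ and $e^{-b}w(B)$ are at most $w(B+b)$, which completes the induction.
\end{proof}

\begin{prop}\label{prop:small}
If $|x_1|=\max_k|x_k|$ and $2\le p\le4$, then
\[
\Big\|\sum_{k=2}^ng_kx_k\Big\|_p\le\Big\|\sum_{k=1}^n\varepsilon_kx_k\Big\|_p.
\]
\end{prop}

\begin{proof}
Denote the sum on the left by $G$ and the sum on the right by $R$. Let $R'=R-\varepsilon_1x_1$, $\beta=|x_1|^2/2$, $b_k=a_k^2/2$ and $B=\sum_{k\ge2}b_k$. Since $e^{-|y|^2/2}=\E\cos\langle y,u\rangle$, we have
\[
Z:=\E e^{-|G|^2/2}=\E e^{-B},\qquad\E e^{-|R'|^2/2}=\E\prod_{k\ge2}\cos a_k.
\]
Under the probability measure with density proportional to $e^{-sB}$, where $s\ge0$, each $a_k$ is centered Gaussian with variance at most $2\beta$. Therefore
\[
\E b_k^2e^{-sB}\le3\beta\,\E b_ke^{-sB},\qquad\E b_k^3e^{-sB}\le15\beta^2\,\E b_ke^{-sB}.
\]
Integrating over $s\in[0,1]$ and using Lemma \ref{lem:cos}, we get
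\[
Z-\E e^{-|R'|^2/2}\le\Big(\beta+\frac{\beta^2}6\Big)\E Bw(B)\le(e^\beta-1)(1-Z).
\]
Averaging over $\varepsilon_1$ now yields
\[
\E e^{-|R|^2/2}\ge e^{-\beta}\E e^{-|R'|^2/2}\ge e^{-\beta}-1+Z\ge Z-\beta.
\]
Since $\E|R|^2-\E|G|^2=2\beta$, this says that $\E\phi(|R|^2/2)\ge\E\phi(|G|^2/2)$ for $\phi(v)=e^{-v}-1+v$. The same holds after all vectors are multiplied by $\sqrt s$. For $1<r<2$ the integral $\int_0^\infty\phi(sv)s^{-r-1}ds$ is a positive multiple of $v^r$. This proves the claim for $2<p<4$, and the endpoints follow by continuity.
\end{proof}

\section{A lower bound for moments of Rademacher sums}

The next estimate contains a free probability vector $\pi$, which will later depend on $u$. Its form was suggested by the capacity inequalities of Gurvits \cite{gurvits}.

\begin{lem}\label{lem:rademacher}
Let $r\ge1$, let $a_1,\ldots,a_n$ be nonzero real numbers, and let $\pi_1,\ldots,\pi_n$ be positive with sum one. Then
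\[
\E\Big|\sum_ka_k\varepsilon_k\Big|^{2r}\ge\gamma_{2r}^{2r}\,2^{-(r^2-r+1)|\pi|^2}P^r,
\quad\text{where }P=\prod_k\Big(\frac{a_k^2}{\pi_k}\Big)^{\pi_k}.
\]
\end{lem}

\begin{proof}
Put $S=\sum_ka_k\varepsilon_k$. First let $1<r<2$. We may assume that $\sum_ka_k^2=1$, and we write $\kappa=\sum_ka_k^4$. By \cite[Lemma 4.2]{haagerup}, there is $C_r>0$ such that
\[
\E|X|^{2r}=C_r\int_0^\infty\big(\E\cos(\sqrt{2B}X)-1+B\big)B^{-r-1}dB
\]
for every symmetric $X$ with variance one and a finite fourth moment. For $X=g$, integration by parts gives $r\gamma_{2r}^{2r}=C_r\int_0^\infty(1-e^{-B})B^{-r}dB$. By Lemma \ref{lem:cos},
\[
e^{-B}-\E\cos(\sqrt{2B}S)\le\tfrac38\kappa B(1-e^{-B}),
\]
and hence
\[
\gamma_{2r}^{-2r}\E|S|^{2r}\ge1-\tfrac38r\kappa\ge\big(1-\tfrac34\kappa\big)^{r/2}.
\]
The inequality of arithmetic and geometric means with weights $\pi_j\pi_k$ shows that
\[
1-\tfrac34\kappa=\sum_{j\ne k}a_j^2a_k^2+\frac14\sum_ka_k^4\ge P^2\,4^{-|\pi|^2}.
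\]
As $r\le r^2-r+1$, the lemma follows for $1<r<2$, and by continuity for $1\le r\le2$.

To pass from $r$ to $r+1$ we use the zero-bias identity \cite{GR}, which is applied to upper bounds in \cite{GQ}. If $U$ is uniform on $[0,1]$, then $\E\varepsilon_1f(\varepsilon_1)=\E f'(U\varepsilon_1)$ for $f\in C^1$. Thus
\[
\E|S|^{2r+2}=(2r+1)\sum_ka_k^2\,\E\Big|Ua_k\varepsilon_k+\sum_{j\ne k}a_j\varepsilon_j\Big|^{2r}.
\]
By Jensen's inequality, replacing $U$ by $1/2$ does not increase the right-hand side. Halving $a_k$ multiplies $P$ by $4^{-\pi_k}$, so the induction hypothesis gives
\[
\E|S|^{2r+2}\ge\gamma_{2r+2}^{2r+2}\,2^{-(r^2-r+1)|\pi|^2}P^r\sum_ka_k^24^{-r\pi_k}.
\]
The last sum is at least $P\,2^{-2r|\pi|^2}$, by the inequality of means with weights $\pi_k$. Finally, $r^2-r+1+2r=(r+1)^2-(r+1)+1$.
\end{proof}

\section{Moments of Gaussian quadratic forms}

We shall need to control the fourth moment of a linear form when the Gaussian measure is weighted by a power of a quadratic form. The bound must not depend on the power or on the dimension.

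\begin{lem}\label{lem:logconcave}
Let $Q=\frac12\sum_{i=1}^d\mu_iu_i^2$, where $1=\mu_1\ge\ldots\ge\mu_d\ge0$, and let $r>0$. Then $\Psi(y)=\E(Q+\eta+y)^r$ is log-concave on $[0,\infty)$.
\end{lem}

\begin{proof}
By approximation we may assume that $d$ is even and that the $\mu_i$ are positive and distinct. Polar coordinates in the planes $(u_{2i-1},u_{2i})$ give $Q=\sum_i\Lambda_i\eta_i$, where the $\Lambda_i\in[\mu_{2i},\mu_{2i-1}]$ are independent of the $\eta_i$. Conditionally on the $\Lambda_i$, the Laplace transform of $Q$ is
\[
\prod_i\frac1{1+\Lambda_iz}=\Big(\alpha_0+\sum_i\frac{\alpha_i}{1+\Lambda_iz}\Big)\prod_i\frac1{1+\mu_{2i}z},
\]
where partial fractions give
\[
\alpha_0=\prod_i\frac{\mu_{2i}}{\Lambda_i},\qquad
\alpha_i=\Big(1-\frac{\mu_{2i}}{\Lambda_i}\Big)\prod_{j\ne i}\frac{\Lambda_i-\mu_{2j}}{\Lambda_i-\Lambda_j}.
\]
These numbers are nonnegative because the intervals $[\mu_{2i},\mu_{2i-1}]$ are disjoint, and taking $z=0$ shows that their sum is one. So $Q$ has the law of $\Lambda\eta'+\sum_i\mu_{2i}\eta_i$, where $\Lambda\in[0,1]$ is independent of the exponential variables.

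For $0\le\lambda\le1$ the density of $\eta+\lambda\eta'$ on $(0,\infty)$ is $e^{-y}h_\lambda(y)$, where $h_0=1$ and $h_\lambda(y)=\lambda^{-1}\int_0^ye^{-(1/\lambda-1)v}dv$. Every $h_\lambda$ is concave, and hence so is $\E h_\Lambda$. Therefore $\eta+\Lambda\eta'$ has a log-concave density. By Pr\'ekopa's theorem on marginals of log-concave functions, the density of $Q+\eta$ is log-concave, and so is $\Psi$.
\end{proof}

\begin{lem}\label{lem:fourth}
Let $r\ge2$, let $Q$ be a nonzero positive semidefinite quadratic form in $u$, and let $a=\langle x,u\rangle$. Then
\begin{gather}
(r-1)\,\E Q^r\,\E a^4Q^{r-2}\le9r\big(\E a^2Q^{r-1}\big)^2,\label{eq:nine}\\
\E a^4Q^{r-2}\le3(2r-3)|x|^2\,\E a^2Q^{r-2},\qquad\E a^2Q^{r-1}\ge|x|^2\,\E Q^{r-1}.\label{eq:crude}
\end{gather}
\end{lem}

\begin{proof}
After a rotation and a scaling, $Q$ is as in Lemma \ref{lem:logconcave}. Write $x=(c_1,\ldots,c_d)$. Comparing gamma densities, we see that weighting by $u_i^2$ adds $\eta$ to $u_i^2/2$, and weighting by $u_i^4/3$ adds $\eta+\eta'$. Hence, for $s\ge0$,
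\begin{equation}\label{eq:bias}
\begin{split}
\E a^2Q^s&=\sum_ic_i^2\,\E(Q+\mu_i\eta)^s,\\
\E a^4Q^s&=3\sum_{i,j}c_i^2c_j^2\,\E(Q+\mu_i\eta+\mu_j\eta')^s.
\end{split}
\end{equation}
Gaussian integration by parts and $\mu_ju_j^2\le2Q$ give, for $y\ge0$,
\[
\E(Q+y+\mu_j\eta')^s=\E u_j^2(Q+y)^s\le(1+2s)\E(Q+y)^s.
\]
Together with \eqref{eq:bias} this proves \eqref{eq:crude}.

Now let $\psi(y)=\E(Q+y)^r$ and
\[
N(\alpha)=\E\psi'(\alpha\eta),\qquad M(\alpha,\beta)=\E\psi''(\alpha\eta+\beta\eta').
\]
By \eqref{eq:bias}, inequality \eqref{eq:nine} follows from
\begin{equation}\label{eq:three}
\psi(0)M(\alpha,\beta)\le3N(\alpha)N(\beta)\quad\text{for }\alpha,\beta\in[0,1].
\end{equation}
The identity $\E f(\alpha\eta)=f(0)+\alpha\E f'(\alpha\eta)$ implies that $\Psi=\psi+\Psi'$ and
\begin{equation}\label{eq:divided}
\E\psi'(\alpha\eta+\beta\eta')=N(\alpha)+\beta M(\alpha,\beta)=N(\beta)+\alpha M(\alpha,\beta).
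\end{equation}
Thus $M$ is the divided difference of $N$, and \eqref{eq:three} says that $\psi(0)/N$ is $3$-Lipschitz. It is therefore enough to prove \eqref{eq:three} for $\alpha=\beta\in(0,1)$.

By Lemma \ref{lem:logconcave}, the function $\psi/\Psi'=\Psi/\Psi'-1$ is nondecreasing, so $\psi(0)\Psi'(y)\le\Psi'(0)\psi(y)$. We put $y=\alpha\eta$ and take expectations to get
\[
\psi(0)\big(N(1)+\alpha M(\alpha,1)\big)\le N(1)\big(\psi(0)+\alpha N(\alpha)\big),
\]
that is, $\psi(0)M(\alpha,1)\le N(\alpha)N(1)$. By \eqref{eq:divided}, this is equivalent to
\[
M(\alpha,1)\big(\psi(0)-(1-\alpha)N(\alpha)\big)\le N(\alpha)^2.
\]
Since $0\le M(\alpha,\alpha)\le M(\alpha,1)$, the inequality remains true with $M(\alpha,\alpha)$ in place of $M(\alpha,1)$. It thus suffices to show that
\begin{equation}\label{eq:two}
(1-\alpha)M(\alpha,\alpha)\le2N(\alpha).
\end{equation}

The function $f(y)=r\,\E(y+Q-u_1^2/2+\alpha\eta')^{r-1}$ is nonnegative and convex. The variable $T=u_1^2/2+\eta$ has the gamma law with parameter $3/2$, and $u_1^2/2=TU^2$, where $U$ is uniform on $[0,1]$ and independent of $T$. Hence
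\begin{align*}
M(\alpha,\alpha)&=\E f'\big(T(\alpha+(1-\alpha)U^2)\big)\le\E f'\big(T(\alpha+(1-\alpha)U)\big)\\
&=\E\frac{f(T)-f(\alpha T)}{(1-\alpha)T}\le\frac1{1-\alpha}\E\frac{f(T)}T=\frac2{1-\alpha}\E f(u_1^2/2).
\end{align*}
As $\E f(u_1^2/2)=N(\alpha)$, this is \eqref{eq:two}.
\end{proof}

We return to the vectors $x_k$ and the variables $a_k=\langle x_k,u\rangle$. For $t\in[0,\infty)^n$ let
\[
Q_t=\sum_kt_ka_k^2,\qquad\Phi(t)=\E Q_t^r=\E\Big|\sum_k\sqrt{t_k}\,g_kx_k\Big|^p,
\]
where the last equality is \eqref{eq:embed}. For $t\ne0$ we denote by $\E_t$ the expectation with respect to the density $Q_t^r/\Phi(t)$, and we put
\begin{equation}\label{eq:ell}
\pi_k=\frac{t_ka_k^2}{Q_t},\qquad\ell_k=\frac{t_k\,\partial_k\Phi(t)}{\Phi(t)}=r\,\E_t\pi_k.
\end{equation}
The numbers $\ell_k$ are nonnegative and their sum is $r$.

\begin{lem}\label{lem:ell}
Let $r\ge2$ and $t\ne0$, and let $t^{(k)}$ be obtained from $t$ by replacing $t_k$ with $0$. Then
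\[
\E_t\pi_k^2\le\frac{9\ell_k^2}{r(r-1)},\qquad\Phi(t^{(k)})\le(1+8\ell_k)^{-1/8}\Phi(t).
\]
\end{lem}

\begin{proof}
The first inequality is a restatement of \eqref{eq:nine}. The second is trivial if $t^{(k)}=0$. Otherwise, note that \eqref{eq:nine} also reads $\Phi\,\partial_k^2\Phi\le9(\partial_k\Phi)^2$, so $\Phi^{-8}$ is convex in the $k$-th variable. Its tangent at $t_k$ gives $\Phi(t^{(k)})^{-8}\ge(1+8\ell_k)\Phi(t)^{-8}$.
\end{proof}

\section{Gaussian sums and moments of arbitrary order}

We can now prove the main result. We first dominate a Gaussian sum in which the vectors are shrunk, at the price of a penalty. Then we gradually trade the shrinking for removals, chosen greedily so that a potential function does not increase. Selection by a potential is familiar from \cite{BSS}, although the potential used there is different.

\begin{prop}\label{prop:main}
For every $p\ge2$ and all vectors $x_1,\ldots,x_n$ in a Hilbert space there is a set $I$ with $|I|\le8p$ such that
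\[
\Big\|\sum_{k\notin I}g_kx_k\Big\|_p\le\Big\|\sum_{k=1}^n\varepsilon_kx_k\Big\|_p.
\]
\end{prop}

\begin{proof}
By Proposition \ref{prop:small} we may assume that $r\ge2$. Let $m=\lceil15r\rceil\le8p$. We may also assume that $n>m$.

For a nonempty $A\subseteq[n]=\{1,\ldots,n\}$ and $q\in\R^A$ let $F_A(q)=\log\Phi(t)$, where $t_k=e^{-q_k}$ for $k\in A$ and $t_k=0$ otherwise. The function $F_A$ is convex, since log-convexity is preserved by sums, positive powers and integrals. Its gradient is $-\ell$, with $\ell$ as in \eqref{eq:ell}. Define
\[
V(A,0)=F_A(0),\qquad V(A,s)=\min_{q\in\R^A}\Big(F_A(q)+\frac{|q|^2}{4s}\Big)\quad\text{for }s>0.
\]
At the minimizer (at $q=0$ if $s=0$) we have
\begin{equation}\label{eq:critical}
q=2s\ell,\qquad V(A,s)=F_A(q)+s|\ell|^2.
\end{equation}
We shall use the values
\[
s_j=\frac{j^2}{r(j+9r)},\qquad j=0,1,\ldots,m.
\]

\emph{Step 1.} We show that
\begin{equation}\label{eq:start}
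V([n],s_m)\le\log\E\Big|\sum_{k=1}^n\varepsilon_kx_k\Big|^p.
\end{equation}
Let $q,t,\ell,\pi$ correspond to the minimizer for $V([n],s_m)$, and let $c=(r^2-r+1)\log2$. Since $r\ge2$,
\[
\frac{9c}{r(r-1)}\le\frac{27}2\log2<\frac{225}{24}\le s_m.
\]
We apply \eqref{eq:embed}, and then Lemma \ref{lem:rademacher} conditionally on $u$. As $a_k^2/\pi_k=e^{q_k}Q_t$, we obtain
\[
\E\Big|\sum_k\varepsilon_kx_k\Big|^p\ge\Phi(t)\,\E_t\exp\big(r\langle q,\pi\rangle-c|\pi|^2\big).
\]
By Jensen's inequality and Lemma \ref{lem:ell}, the logarithm of the right-hand side is at least $F_{[n]}(q)+\langle q,\ell\rangle-s_m|\ell|^2$. By \eqref{eq:critical} this equals $V([n],s_m)$.

\emph{Step 2.} We check that for $0\le j<m$ and $0\le\lambda\le r$,
\begin{equation}\label{eq:steps}
r(s_{j+1}-s_j)\le\frac1{1+4\lambda}+s_j\lambda.
\end{equation}
For $j=0$ the left-hand side is $1/(1+9r)$, so this is clear. For $j\ge1$ put $y=(j+\frac12)/(j+\frac12+9r)$. Then
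\[
r(s_{j+1}-s_j)=1-\frac{81r^2}{(j+9r)(j+1+9r)}\le1-(1-y)^2=2y-y^2.
\]
Moreover, $4y^2\le9j^2/(j+9r)^2\le s_j$. So the right-hand side of \eqref{eq:steps} is at least
\[
\frac1{1+4\lambda}+y^2(1+4\lambda)-y^2\ge2y-y^2.
\]

\emph{Step 3.} We show that if $|A|\ge2$ and $0\le j<m$, then for some $k\in A$,
\begin{equation}\label{eq:descent}
V(A\setminus\{k\},s_j)\le V(A,s_{j+1}).
\end{equation}
Let $q$ and $\ell$ be as in \eqref{eq:critical} for the smaller parameter $s=s_j$. Choose $k$ for which $\lambda=\ell_k$ is largest, so that $|\ell|^2\le r\lambda$. By convexity of $F_A$,
\begin{align*}
V(A,s_{j+1})&\ge\min_{q'}\Big(F_A(q)-\langle\ell,q'-q\rangle+\frac{|q'|^2}{4s_{j+1}}\Big)\\
&=V(A,s_j)-(s_{j+1}-s_j)|\ell|^2\ge V(A,s_j)-r(s_{j+1}-s_j)\lambda.
\end{align*}
Next restrict $q$ to $A\setminus\{k\}$. The penalty falls by $s_j\lambda^2$. By Lemma \ref{lem:ell}, the value of $\log\Phi$ falls by at least $\frac18\log(1+8\lambda)\ge\lambda/(1+4\lambda)$. Thus
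\[
V(A\setminus\{k\},s_j)\le V(A,s_j)-\Big(\frac1{1+4\lambda}+s_j\lambda\Big)\lambda,
\]
and \eqref{eq:descent} follows from \eqref{eq:steps}.

Starting with $A=[n]$, we apply \eqref{eq:descent} for $j=m-1,\ldots,0$. This removes a set $I$ of $m$ indices, and
\[
\log\E\Big|\sum_{k\notin I}g_kx_k\Big|^p=V([n]\setminus I,0)\le V([n],s_m).
\]
It remains to use \eqref{eq:start}.
\end{proof}

As a consequence, for Rademacher sums the Gaussian approximation of \cite[Corollary 3]{latala} holds in Hilbert space with an error of the same order.

\begin{cor}
For $p\ge2$ and all vectors $x_1,\ldots,x_n$ in a Hilbert space,
\[
0\le\Big\|\sum_kg_kx_k\Big\|_p-\Big\|\sum_k\varepsilon_kx_k\Big\|_p\le3p\max_k|x_k|.
\]
\end{cor}

\begin{proof}
The first inequality is \eqref{eq:khintchine}. By Proposition \ref{prop:main}, the difference is at most
\[
\Big\|\sum_{k\in I}g_kx_k\Big\|_p=\Big\|\sum_{k\in I}a_k^2\Big\|_r^{1/2}\le\gamma_p\sqrt{8p}\,\max_k|x_k|.\qedhere
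\]
\end{proof}

\begin{prop}\label{prop:lower}
If $\xi$ is symmetric, $\E\xi^2=1$, $\E\xi^4<\infty$ and $p\ge2$, then $m_\xi(p)\ge(p-2)(\E\xi^4-1)/4$. In particular, $m_g(p)\ge\lceil p/2\rceil-1$.
\end{prop}

\begin{proof}
Suppose that $m=m_\xi(p)$ is finite, and let $Y_N=\frac1N\sum_{k\le N}(\xi_k^2-1)$. Taking $N+m$ orthonormal vectors gives $\E(1+Y_N)^r\le(1+m/N)^r$. The nonnegative variables $N((1+Y_N)^r-1-rY_N)$ converge in law to $\frac12r(r-1)(\E\xi^4-1)g^2$. By Fatou's lemma, $\frac12r(r-1)(\E\xi^4-1)\le rm$.
\end{proof}

This proves \eqref{eq:answer}. We do not know whether $m_g(p)=\lceil p/2\rceil-1$ for $p>4$.

\begin{rem}
Removing the $m$ longest vectors requires $m\ge(p^2/e^2-1)/4$. Indeed, take $m$ orthonormal vectors and $K$ copies of a vector orthogonal to them whose length increases to $1$. The desired inequality forces $\gamma_p^2K\le m+K^2$. Now let $K$ be an integer nearest to $\gamma_p^2/2$.
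\end{rem}

\begin{rem}\label{rem:column}
The set $I$ of Proposition \ref{prop:main} satisfies
\[
\gamma_p\sup_{|y|=1}\Big(\sum_{k\notin I}\langle x_k,y\rangle^2\Big)^{1/2}\le\Big\|\sum_k\varepsilon_kx_k\Big\|_p.
\]
With a constant times $\|\sum_k\varepsilon_kx_k\|_\infty$ on the right, this is a classical consequence of the Grothendieck--Pietsch factorization, used in column subset selection (see \cite{tropp}).
\end{rem}

\section{Sums of symmetric random variables}

In this section $\xi$ is symmetric with variance one, and $p\ge4$. To bound $m_\xi$ from above we first apply Proposition \ref{prop:main} and relabel the remaining vectors. It is then enough to find a small set $J$ such that
\begin{equation}\label{eq:togauss}
\E\Big|\sum_{k\notin J}\xi_kx_k\Big|^p\le\E\Big|\sum_{k=1}^ng_kx_k\Big|^p.
\end{equation}
We may assume that $n$ exceeds the proposed size of $J$. We write $\Phi(A)$ for the value of $\Phi$ at the indicator of a set $A$.

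\begin{prop}\label{prop:subgaussian}
If $\xi$ is strictly subgaussian and $p\ge4$, then $m_\xi(p)\le Cp$, where $C$ is an absolute constant.
\end{prop}

\begin{proof}
We start with a scalar estimate. Let $\sum_kv_k^2=1$ and $\kappa=\sum_kv_k^4$. We claim that
\begin{equation}\label{eq:lindeberg}
\E\Big|\sum_kv_k\xi_k\Big|^p\le\gamma_p^p\big(1+\min\{1,4e^6p^2\kappa\}\big).
\end{equation}
For $0\le s\le p$ we have $|y|^s\le2(\sqrt p/e)^s\cosh(\sqrt p\,y)$. With $s=p$ this bounds the left-hand side by $2(p/e)^{p/2}\le2\gamma_p^p$. So we may assume that $p^2\kappa\le1$, and then $\sqrt p\,|v_k|\le1$. With $s=p-4$ we see that the fourth derivative of $|y|^p$ lies between $0$ and $2e^4p^2(\sqrt p/e)^p\cosh(\sqrt p\,y)$.

Replace the $g_k$ by the $\xi_k$ one at a time. Their first three moments agree, and the sum $Y$ of the other terms satisfies $\E\cosh(\sqrt p\,Y)\le e^{p/2}$. By Taylor's formula, the $k$-th replacement increases the $p$-th moment by at most
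\[
\frac{v_k^4}{24}\,2e^4p^2(p/e)^{p/2}\,\E\xi^4e^{|\xi|}\le4e^6p^2v_k^4\gamma_p^p,
\]
because $\E\xi^4e^{|\xi|}\le24\,\E e^{2|\xi|}\le48e^2$. This proves \eqref{eq:lindeberg}.

Let $m=\lceil720e^6p\rceil$, and let $A$ minimize $\Phi(A)$ among the sets of size $n-m$. Define $\ell$ by \eqref{eq:ell} at the indicator of $A$, and let $\lambda=\ell_k$ be its largest coordinate. By Lemma \ref{lem:ell}, $p^2\E_t|\pi|^2\le36p\lambda$. Hence \eqref{eq:embed} and \eqref{eq:lindeberg} give
\[
\E\Big|\sum_{i\in A}\xi_ix_i\Big|^p\le\Phi(A)\big(1+144e^6p\min\{1,\lambda\}\big).
\]
Put $A'=A\setminus\{k\}$ and let $j\notin A$. Using in turn the convexity of $y^r$, the choice of $A$ and Lemma \ref{lem:ell}, we get
\begin{align*}
\Phi(A\cup\{j\})-\Phi(A)&\ge\Phi(A'\cup\{j\})-\Phi(A')\ge\Phi(A)-\Phi(A')\\
&\ge\big(1-(1+8\lambda)^{-1/8}\big)\Phi(A)\ge\tfrac15\min\{1,\lambda\}\Phi(A).
\end{align*}
By convexity again, $\Phi([n])-\Phi(A)$ is at least the sum of these $m$ increments. So \eqref{eq:togauss} holds with $J=[n]\setminus A$.
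\end{proof}

For heavier tails we compare $\xi$ with a mixture of Gaussian variables.

\begin{lem}\label{lem:mixture}
Suppose that $\E e^{\alpha|\xi|}<\infty$ for some $\alpha>0$. For $\sigma\ge1$ let $W$ be equal to $\sigma\eta$ with probability $1/\sigma$ and to $0$ otherwise. There is $\sigma$, depending only on the law of $\xi$, such that
\[
\E|y+a\xi|^p\le\E|y+a\sqrt W g|^p\quad\text{for all }y,a\in\R,\ p\ge4.
\]
\end{lem}

\begin{proof}
The function $v\mapsto|y+\sqrt v|^p+|y-\sqrt v|^p$ is convex, since its derivative is the average of the convex function $p(p-1)|\cdot|^{p-2}$ over $[y-\sqrt v,y+\sqrt v]$ (cf.\ \cite{FHJSZ}). Both $\xi^2$ and $Wg^2$ have mean one. So it suffices to verify the convex order, that is,
\[
\E\min\{\xi^2,v\}\ge\E\min\{Wg^2,v\}\quad\text{for }v\ge0.
\]
Let $c=\E\min\{\xi^2,1\}$ and $\sigma\ge1/c$. For $v\le c\sigma$ the left-hand side is at least $c\min\{v,1\}\ge v/\sigma$, and the right-hand side is at most $v/\sigma$. If $\sigma$ is large enough, then for all $v\ge c\sigma$,
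\[
\Pp(\xi^2>v)\le e^{-\alpha\sqrt v}\,\E e^{\alpha|\xi|}\le\sigma^{-1}e^{-\sqrt{2v/\sigma}}=\Pp(Wg^2>v).
\]
Integrating the tails and using the equality of means settles this range.
\end{proof}

\begin{prop}\label{prop:exponential}
If $\E e^{\alpha|\xi|}<\infty$ for some $\alpha>0$, then $m_\xi(p,d)\le C_\xi\,p\min\{p,d\}$ for all $p\ge4$ and $d\ge1$.
\end{prop}

\begin{proof}
Let $W_k$ be independent copies of the variable $W$ from Lemma \ref{lem:mixture}. By that lemma and \eqref{eq:embed}, it is enough to prove \eqref{eq:togauss} for $\xi_k=\sqrt{W_k}\,g_k$. For $0\le s\le1$ put
\[
t_k(s)=1-s+sW_k\quad(k\notin J),\qquad t_j(s)=1-s\quad(j\in J).
\]
It suffices to show that $\E\Phi(t(s))$ is nonincreasing in $s$.

If $f'$ is nonnegative, nondecreasing and of polynomial growth, then integration by parts and Chebyshev's association inequality give
\[
\E(W-1)f(W)=\E(\sigma\eta+\sigma-1)f'(\sigma\eta)\le2\E\sigma\eta f'(\sigma\eta)=2\sigma\,\E Wf'(W).
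\]
Applying this to $\partial_k\Phi$ as a function of $W_k$, we get
\[
\frac d{ds}\E\Phi(t(s))\le\E\Big(2\sigma\sum_{k\notin J}t_k\,\partial_k^2\Phi-\sum_{j\in J}\partial_j\Phi\Big)(t(s)).
\]
Thus we need a set $J$ such that for every $t\in(0,\infty)^n$,
\begin{equation}\label{eq:condition}
\sigma(p-2)\sum_{k\notin J}t_k\,\E a_k^4Q_t^{r-2}\le\sum_{j\in J}\E a_j^2Q_t^{r-1}.
\end{equation}

By \eqref{eq:crude}, the left-hand side is at most $3\sigma p^2\max_{k\notin J}|x_k|^2\,\E Q_t^{r-1}$, and the right-hand side is at least $\sum_{j\in J}|x_j|^2\,\E Q_t^{r-1}$. So the $\lceil3\sigma p^2\rceil$ longest vectors form a suitable set.

For a second choice we use a standard maximal volume argument (cf.\ \cite{HM}). We may assume that the vectors span $\R^d$. Let $m=\lceil\sigma pd\rceil$, and let $J$ maximize $\det\sum_{j\in J}x_jx_j^T$ among the sets of size $m$. Fix $k\notin J$. For $j\in J\cup\{k\}$ put $\tau_j=\langle D^{-1}x_j,x_j\rangle$, where $D=\sum_{i\in J\cup\{k\}}x_ix_i^T$. The sum of the $\tau_j$ is $d$, and $\det(D-x_jx_j^T)=(1-\tau_j)\det D$. Hence $\tau_k$ is the smallest of them, and $\tau_k\le d/(m+1)$. The Cauchy--Schwarz inequality gives $a_k^2\le\tau_k(a_k^2+\sum_{j\in J}a_j^2)$, so
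\[
a_k^2\le\frac d{m+1-d}\sum_{j\in J}a_j^2\le\frac1{\sigma(p-2)}\sum_{j\in J}a_j^2.
\]
This also implies \eqref{eq:condition}.
\end{proof}

\begin{prop}\label{prop:quadratic}
If $\xi$ is not strictly subgaussian, then there is $c_\xi>0$ such that $m_\xi(p,d)\ge c_\xi\,p\min\{p,d\}$ for all $p\ge4$ and $d\ge1$.
\end{prop}

\begin{proof}
Since $\xi$ is not a random sign, $\|\xi\|_p>1$ and so $m_\xi(p,d)\ge1$. We may therefore assume that $p$ is large.

Let $L^*$ be the Legendre transform of $L(h)=\log\E e^{h\xi}$. If $L^*(y)\ge y^2/2$ held for all $y$, then $L(h)\le h^2/2$ would hold for all $h$. So $L^*(y)=(1-4\delta)y^2/2$ for some $y,\delta>0$. Let $K=\lceil p/y^2\rceil$ and $S_K=\xi_1+\ldots+\xi_K$. Cram\'er's theorem \cite[Section 2.2]{DZ} gives $\Pp(S_K\ge Ky)\ge e^{-KL^*(y)-o(K)}$. Hence, for large $p$,
\begin{equation}\label{eq:cramer}
\|S_K\|_p^2\ge K^2y^2\,\Pp(S_K\ge Ky)^{2/p}>Kp\,e^{-1+3\delta}.
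\end{equation}

Let $G$ be a standard Gaussian vector in $\R^N$, and let $\theta=e^{-\delta}$. From $|G|^p\le(p/(e\theta))^{p/2}e^{\theta|G|^2/2}$ we get
\[
\|G\|_p^2\le p\,e^{-1+\delta}(1-\theta)^{-N/p}\le p\,e^{-1+2\delta},
\]
provided that $N\le cp$, where $c>0$ depends only on $\delta$.

Take $N=\min\{d,\lfloor cp\rfloor\}$ orthonormal vectors, and repeat each of them $\lfloor(1+\delta)K\rfloor$ times. By \eqref{eq:khintchine},
\[
\Big\|\sum_k\varepsilon_kx_k\Big\|_p^2\le Kp\,e^{-1+3\delta}.
\]
If at least $K$ copies of one vector remain outside $I$, then the left-hand side of \eqref{eq:main} is at least $\|S_K\|_p$, and \eqref{eq:main} fails by \eqref{eq:cramer}. So at least $\delta K$ copies of each vector must be removed, and $m_\xi(p,d)\ge\delta KN$.
\end{proof}

Propositions \ref{prop:lower}--\ref{prop:quadratic} together give the following dichotomy.

\begin{cor}\label{cor:dichotomy}
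Let $\xi$ be symmetric with variance one. Then $m_\xi(p)=O(p)$ as $p\to\infty$ if and only if $\xi$ is strictly subgaussian. Suppose moreover that $\xi$ is not a random sign and that $\E e^{\alpha|\xi|}<\infty$ for some $\alpha>0$. Then for $p\ge4$, up to constants depending only on the law of $\xi$,
\[
m_\xi(p)\asymp\begin{cases}p&\text{if $\xi$ is strictly subgaussian,}\\ p^2&\text{otherwise.}\end{cases}
\]
In the second case $m_\xi(p,d)\asymp p\min\{p,d\}$ for every $d\ge1$.
\end{cor}

\end{document}
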